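# An Unstable Control Problem Where Pathwise Policy Gradient with the Best Loss Mapping Needs exp(Θ(T^{1/3})) Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Taking the logarithm of an exponentially growing cost lets exact gradient descent use a learning rate that is inverse polynomial in the horizon $T$. We ask how much of this gain survives when gradients come from differentiating sampled rollouts, and whether another mapping does better. We answer both questions on a scalar linear system with $m\ge3$ inputs and Gaussian multiplicative noise. We consider all methods that weight the gradients of fresh rollouts by arbitrary functions of their total costs and of the past. These include stochastic gradient descent on any mapping of the costs, with any schedule of learning rates and batch sizes. To get from a fixed distant gain into a fixed ball around the optimum, with probability $1/2$ in a single run, the best such method needs $\exp(\Theta(T^{1/3}))$ rollouts. A power mapping with exponent of order $T^{-1/3}$ attains this bound, while the logarithm needs $\exp(\Theta(T))$. Gradient normalization, which lies outside the class, needs a number of rollouts independent of $T$.

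## 1. Introduction

The cost of an unstable closed loop grows exponentially with the horizon $T$, which forces plain policy gradient to take exponentially small steps. Anonymous (2022) proposed descending the logarithm of the cost. For expected costs built from powers of smooth, strongly convex modes, their analysis permits a learning rate of order $T^{-2}$. That analysis uses exact gradients. The implemented method averages the logarithms of sampled costs, and their Appendix D argues that this handles sampling noise better than gradient normalization does. It is therefore natural to look for a polynomial guarantee for the sampled method, perhaps with a better mapping in place of the logarithm.

We construct an example on which stochastic gradient descent has no such guarantee under any mapping of the rollout costs,[^1] and we determine the best that a mapping can do there. The example has a single, perfectly conditioned mode. With the dimension, the target ball and a sufficiently distant initial gain fixed, the results are as follows.

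| Method | Rollouts to reach the target with probability $1/2$ |
|---|---|
| Logarithmic mapping, best learning rates and batch sizes | $\exp(\Theta(T))$ |
| Best mapping of the rollout costs | $\exp(\Theta(T^{1/3}))$ |
| Gradient normalization | $O(1)$ |

[^1]: Gradients in this paper are pathwise: they are obtained by differentiating through a rollout with its noise held fixed. A mapping acts on the total costs of the rollouts in a batch. Definition 3.2 gives the precise class.

## 2. Background and Related Work

### 2.1. Policy Gradient for Unstable Systems

Fazel et al. (2018) proved global convergence of policy gradient for the linear–quadratic regulator (LQR) from a stabilizing gain, and Gravell et al. (2021) treated multiplicative noise. Perdomo et al. (2021) removed the stabilizing initialization by annealing the discount factor. Nar et al. (2020) used a logarithmic loss to identify unstable systems. Parmas et al. (2018) and Suh et al. (2022) showed that pathwise gradients can have very large variance at long horizons. Large variance of one estimator leaves open whether a mapping of the cost can repair it.

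### 2.2. Logarithmic and Power Costs

Ranade & Sahai (2019) studied logarithmic and moment growth rates of scalar systems with multiplicative noise. The work closest to ours is Pan et al. (2026). For the one-step objective $\mathbb E\log|1+BK|$ with a scalar gain, they show that the sample gradient has a Cauchy-type pole and infinite variance. They also observe that a positive power removes the obstruction, and they design an estimator that cancels the pole using the realized noise. The same pole drives our example. However, we study the accumulated cost, whose logarithmic gradient has finite variance, and we bound from below the dependence on the horizon for all mappings at once. Our optimal mapping is the tilted empirical risk of Li et al. (2021) applied to the log cost, with a tilt that depends on $T$.

### 2.3. Gradient Descent under Heavy-Tailed Noise

Clipping and normalization are established remedies for heavy tails (Zhang et al., 2020; Hübler et al., 2024). Fatkhullin et al. (2025) prove polynomial lower bounds for methods that combine stochastic gradients with coefficients fixed in advance. They use the closure of stable laws under linear combinations, as we do. Our coefficients may depend on the past and on the losses of the very samples being combined. The latter dependence is the main difficulty, and it changes the answer from $\exp(\Theta(T))$ to $\exp(\Theta(T^{1/3}))$.

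## 3. Proposed Example and Main Results

### 3.1. Finite Horizon Linear System

Fix $m\ge3$, $\theta_*\in\mathbb R^m$ and $\sigma=1/2$. The state is scalar, the policy is $u_t=-\theta x_t$ with $\theta\in\mathbb R^m$, and

$$x_0=1,\qquad x_t=A_tx_{t-1}+B_t^\top u_{t-1},\qquad A_t=B_t^\top\theta_*+\sigma\omega_t. \tag{1}$$

All $B_t\sim N(0,I_m)$ and $\omega_t\sim N(0,1)$ are independent. The cost of a rollout[^2] is $v_T=\sum_{t=0}^Tx_t^2$, and its expectation is

$$V_T(\theta)=\sum_{t=0}^T\phi(\theta)^t,\qquad \phi(\theta)=\sigma^2+\|\theta-\theta_*\|^2. \tag{2}$$

[^2]: Anonymous (2022) take one logarithm per sampled initial state. To match that convention literally, store the noise sequence in the initial state, in coordinates that the policy does not read.

**Remark 3.1.** Equation (2) has the form in Assumption 3.1 of Anonymous (2022), with one mode. Their boundedness, Lipschitz and strong convexity assumptions hold on every ball. Appendix D gives a variant in which the first two hold globally. With exact gradients the problem is easy. Indeed, $\nabla\log V_T=2\bar D(\theta-\theta_*)/\phi$, where $\bar D=\sum_t t\phi^t/V_T\in[1/5,T]$. The learning rate $1/(8T)$ therefore multiplies the distance to $\theta_*$ by at most $1-1/(20T\phi(\theta_0))$ at each step.

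### 3.2. Limits of Loss Mapping

**Road-map for the analysis:** A time step at which the closed-loop multiplier nearly vanishes adds a large sideways term to $\nabla\log v_T$. These terms add up like Cauchy variables, so averaging does not shrink them. Our key lemma shows that they stay essentially Cauchy *conditionally on the cost*, except with probability $\exp(-\Omega(T^{1/3}))$. Weights computed from costs then cannot suppress them, and $\|\theta-\theta_*\|^{-p}$ is a supermartingale until an exception occurs. For the upper bound, a small positive power raises the tail index just above one while keeping the weights nearly balanced. The proofs are in Appendices A–C.

#### 3.2.1. Problem Formulation

**Definition 3.2.** At iteration $l$, a *cost-weighted method* chooses a batch size $b_l\ge1$ and draws $b_l$ fresh independent rollouts at $\theta_l$. It observes their costs $v^{(1)},\dots,v^{(b_l)}$, chooses real weights $\lambda_1,\dots,\lambda_{b_l}$, and sets

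$$\theta_{l+1}=\theta_l-\sum_{j=1}^{b_l}\lambda_j\nabla_\theta\log v^{(j)}. \tag{3}$$

Both choices may be arbitrary measurable functions of $T$, $\theta_*$, an independent random seed, and all trajectories and gradients from earlier iterations. The weights may also depend on the current costs. If they do not, we call the method *log-mapped*.

A gradient step on any differentiable loss $\Psi(v^{(1)},\dots,v^{(b)})$ has the form (3), with $\lambda_j=\eta\,v^{(j)}\partial_j\Psi$. The class also contains cost clipping, standardized costs and rank-based weights. The sampled method of Anonymous (2022) is log-mapped, with $\lambda_j=\eta/b$.

Write $R=\|\theta_0-\theta_*\|$. Let $N_r$ be the number of rollouts used until an iterate first satisfies $\|\theta_l-\theta_*\|\le r$, with $N_r=\infty$ if none does. Reaching $r=2$ is a weak requirement: every gain outside that ball has $V_T>4^T$, whereas $V_T(\theta_*)<4/3$.

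#### 3.2.2. Rollout Complexity Derivation

**Theorem 3.3.** *Let $2\le r<R$ and $0<p<m-2$. For all $T,N\ge1$, every cost-weighted method on system (1) satisfies*

$$\mathbb P(N_r\le N)\le (r/R)^p+CNe^{-cT^{1/3}}.$$

*For log-mapped methods, the last term can be replaced by $CNe^{-cT}$. The constants $c,C>0$ depend only on $\kappa=\sqrt{(p+1)/(m-1)}$.*

For comparison, Brownian motion started at $\theta_0$ hits the target with probability $(r/R)^{m-2}$. Since $p$ can approach $m-2$, no method in the class does better than this blind search as $T\to\infty$ with a polynomial budget.

**The Optimal Mapping of the Rollout Costs:** For $a>0$, define

$$\Psi_a=\frac1a\log\Big(\frac1b\sum_{j=1}^b (v^{(j)})^a\Big),\qquad\text{and let}\qquad \Psi_0=\frac1b\sum_{j=1}^b\log v^{(j)}.$$

**Theorem 3.4.** *Let $0<r<R$ and $0<\delta<1$. Put*

$$\beta=\frac{r^2}{r^2+\sigma^2},\qquad M=\max\{16m,\,2R^2/\delta\},\qquad L=\log(M/\beta).$$

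*There is an absolute constant $C$ with the following property. On system (1), run gradient descent on $\Psi_a$ with fresh batches and learning rate $1/(8T)$, where either*

1. *$a=T^{-1/3}/6$ and $b\ge\exp(CLT^{1/3})$, or*
2. *$a=0$ and $b\ge\exp(CLT)$.*

*Then, with probability at least $1-\delta$, some iterate among the first $CR^2T/(\beta\delta)$ is within distance $r$ of $\theta_*$.*

Apply Theorem 3.3 at radius $\max\{r,2\}$ with $p$ close to $m-2$. Together with Theorem 3.4, this gives the first two rows of the table.

**Corollary 3.5.** *Fix $m\ge3$, $0<r<R$ and $\delta>0$ with $1-\delta>(\max\{r,2\}/R)^{m-2}$. As $T\to\infty$, the least $N$ for which some cost-weighted method on (1) has $\mathbb P(N_r\le N)\ge1-\delta$ is $\exp(\Theta(T^{1/3}))$. Among log-mapped methods it is $\exp(\Theta(T))$.*

In fixed dimension, restarts could amplify the constant $(r/R)^p$. A moderately large dimension prevents this.

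**Corollary 3.6.** *Allow a cost-weighted method, after each update, to move to any point at distance at least $R$ from $\theta_*$. This covers restarts at such points, and projection onto a closed convex set containing the ball of radius $R$ about $\theta_*$. If $r\ge2$, $R\ge2r$ and $m\ge T^{1/3}$, then $\mathbb P(N_r\le N)\le CNe^{-cT^{1/3}}$, with absolute constants.*

### 3.3. Comparing Loss Mapping with Gradient Normalization

**Theorem 3.7.** *Let $0<r<R$, with $\beta$ as above. There is an absolute constant $c_1>0$ with the following property. On system (1), use one fresh rollout per iteration and the update*

$$\theta\leftarrow\theta-\eta\,\frac{\nabla v_T}{\|\nabla v_T\|},\qquad \eta=c_1r\sqrt{\beta/m}.$$

*Then $\mathbb EN_r\le mR^2/(c_1^2\beta r^2)$ for every $T\ge1$.*

The costs of a batch reveal almost nothing about which gradients are outliers, while the gradient norm reveals it directly.

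## 4. Scope of the Results

Theorem 3.3 is consistent with the exact-gradient analysis of Anonymous (2022). It shows that their assumptions on the expected cost cannot give a polynomial guarantee for the sampled iteration, under any mapping. It makes no claim about the deterministic LQR instances in their experiments.

The lower bound concerns the iterates of (3). It does not cover momentum, iterate averaging, matrix preconditioning or likelihood-ratio estimators. It also does not cover losses that inspect individual time steps, such as the power-iteration pre-processing of Anonymous (2022). We have not matched the constants in the exponents.

## 5. Conclusion

On a one-mode unstable problem that exact log-gradient descent solves in $O(T)$ steps, the sampled logarithmic mapping needs exponentially many rollouts. Changing the mapping lowers the exponent from $T$ to $T^{1/3}$ and no further. Normalizing the gradient removes the dependence on the horizon for the same problem.

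---

# Supplementary Material

## A. The Gradient of One Rollout

Write $y=\theta-\theta_*\ne0$, $\hat y=y/\|y\|$, $P_\perp=I-\hat y\hat y^\top$ and $\phi=\phi(\theta)$. The variables $\xi_t=(A_t-B_t^\top\theta)/\sqrt\phi$ are independent standard normals. Define

$$X_t=x_t^2=\prod_{s=1}^t\phi\xi_s^2,\qquad w_t=\frac1{v_T}\sum_{s=t}^TX_s,\qquad D=\sum_{t=1}^Tw_t,\qquad S=\sum_{t=1}^T\frac{w_t^2}{\xi_t^2}.$$

Note that $1\ge w_1\ge\dots\ge w_T\ge0$, so $0\le D\le T$. Below, $\xi$ without an index is a standard normal variable.

**Lemma A.1.** *Given $\xi_1,\dots,\xi_T$, the vector $\nabla\log v_T$ is Gaussian with mean $2Dy/\phi$ and covariance*

$$\frac{4S}{\phi}\Big(I-\frac{yy^\top}\phi\Big)=\frac{4S}{\phi^2}\big(\sigma^2I+\|y\|^2P_\perp\big).$$

*Proof.* Differentiation gives $\nabla\log v_T=-2\phi^{-1/2}\sum_tw_tB_t/\xi_t$. Gaussian regression gives $-B_t=\xi_ty/\sqrt\phi+\Gamma_t$. Here the $\Gamma_t\sim N(0,I-yy^\top/\phi)$ are independent of one another and of all the $\xi_s$. Substituting proves the claim. □

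**Lemma A.2.** *Let $1\le q\le3/2$. Let $F\ge0$ be even and nondecreasing in $|x|$, with $F(x)\le|x|^{1-1/q}F(1)$ for $0<|x|\le1$. Then*

$$\mathbb E\min\{1,F(\xi)^2/\xi^2\}\le17\,\mathbb EF(\xi)^q.$$

*Proof.* The density of $|\xi|$ is at most $1$. Hence the event $|\xi|\le1$ contributes at most

$$\int_0^\infty\min\{1,F(1)^2x^{-2/q}\}\,dx=\frac{2F(1)^q}{2-q}\le4F(1)^q.$$

Since $\mathbb P(|\xi|\ge1)\ge1/4$, we have $F(1)^q\le4\,\mathbb EF(\xi)^q$. On $|\xi|>1$, the integrand is at most $\min\{1,F^2\}\le F^q$. □

## B. Proof of the Lower Bound

Call $\Lambda$ a *Lévy variable* if it has the law of $\xi^{-2}$. Its Laplace transform is the classical integral

$$\mathbb Ee^{-s^2\Lambda/2}=\sqrt{2/\pi}\int_0^\infty e^{-x^2/2-s^2/(2x^2)}\,dx=e^{-|s|}. \tag{4}$$

Consequently, for independent Lévy variables $\Lambda_j$ and real numbers $\gamma_j$,

$$\sum_j\gamma_j^2\Lambda_j\overset d=\Big(\sum_j|\gamma_j|\Big)^2\Lambda. \tag{5}$$

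Lemmas B.1–B.3 assume $\phi\ge4$, and their constants do not depend on $\phi$.

**Lemma B.1.** *There are absolute constants $\alpha,\varrho\in(0,1)$ such that $H_{n,k}=\sum_{t=0}^nX_t/X_k$ satisfies $\mathbb EH_{n,k}^\alpha\le\varrho^{k-n}/(1-\varrho)$ for all $n\le k$.*

*Proof.* We have $\mathbb E\log(4\xi^2)=\log2-0.577\ldots>0$, where $0.577\ldots$ is Euler's constant. Thus $\varrho=\mathbb E(4\xi^2)^{-\alpha}<1$ for some small $\alpha\in(0,1/2)$. Subadditivity of $x^\alpha$ gives $\mathbb EH_{n,k}^\alpha\le\sum_{t\le n}\varrho^{k-t}$. □

The next lemma says that the cost hides a large multiplicative factor. Its form, and the likelihood-ratio step in its proof, are borrowed from differential privacy (Dwork & Roth, 2014).

**Lemma B.2.** *Fix $\epsilon\in(0,1/2)$. There are $c,C>0$, depending only on $\epsilon$, such that for $k\ge\epsilon T$, $|h|\le T^{1/3}$ and every Borel set $E$,*

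$$\mathbb P(e^hv_k\in E)\le e^\epsilon\,\mathbb P(v_k\in E)+Ce^{-cT^{1/3}}.$$

*Proof.* By enlarging $C$ we may assume that $T$ is large. Put $n=\lfloor k/2\rfloor\ge\epsilon T/3$ and $\tilde v=\sum_{t=n}^kX_t$.

We first compare $v_k$ and $\tilde v$ in total variation. Given $\xi_2,\dots,\xi_k$, write $v_k=1+Y\xi_1^2$ and $\tilde v=\tilde Y\xi_1^2$, with $0<\tilde Y\le Y$.

- The density of $Y\xi_1^2$ decreases on $(0,\infty)$. Its distance from $1+Y\xi_1^2$ is therefore the conditional probability of $Y\xi_1^2\le1$. That event implies $X_k\le1$, and hence $H_{n,k}\ge1$.
- The density of $N(0,Y)$ is at least $(\tilde Y/Y)^{1/2}$ times that of $N(0,\tilde Y)$. The distance between $Y\xi_1^2$ and $\tilde Y\xi_1^2$ is therefore at most $1-\tilde Y/Y\le\min\{1,H_{n,k}\}$.

Averaging and using Lemma B.1, we get

$$d_{\rm TV}(v_k,\tilde v)\le2\,\mathbb EH_{n,k}^\alpha\le Ce^{-cT}.$$

It thus suffices to prove the claim for $\tilde v$.

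Let $\mathbb Q$ be the law obtained by changing the variances of $\xi_1,\dots,\xi_n$ to $e^{h/n}$. Every term of $\tilde v$ contains the factor $\xi_1^2\cdots\xi_n^2$. With $\ell=\log(d\mathbb Q/d\mathbb P)$, it follows that

$$\mathbb P(e^h\tilde v\in E)=\mathbb Q(\tilde v\in E)\le e^\epsilon\,\mathbb P(\tilde v\in E)+\mathbb Q(\ell>\epsilon).$$

Under $\mathbb Q$, the variable $\ell$ has the law of

$$-\frac h2+\frac{e^{h/n}-1}2\chi_n^2\le\frac{h^2}{2n}+|h|\,\Big|\frac{\chi_n^2}n-1\Big|.$$

Here we used $e^x-1-x\le x^2$ and $|e^x-1|\le2|x|$ for $|x|\le1$. For large $T$ we have $h^2/(2n)\le\epsilon/2$. Also, $\mathbb P(|\chi_n^2/n-1|\ge s)\le2e^{-ns^2/8}$ for $0<s<1$ (Wainwright, 2019, Example 2.11). Taking $s=\epsilon T^{-1/3}/2$ gives $\mathbb Q(\ell>\epsilon)\le2\exp(-\epsilon^3T^{1/3}/96)$. □

**Lemma B.3.** *Fix $\kappa\in(0,1)$. The sequence $(\xi_t)$ can be coupled with a Lévy variable $\Lambda$ in either of two ways, with constants depending only on $\kappa$:*

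1. *$\mathbb P(S<\kappa^2T^2\Lambda)\le Ce^{-cT}$;*
2. *$\Lambda$ is independent of $v_T$, and $\mathbb P(S<\kappa^2T^2\Lambda)\le Ce^{-cT^{1/3}}$.*

*Proof.* Choose $\epsilon>0$ with $(1-2\epsilon)^3\ge\kappa$. We may assume that $T$ is large, so that $n=\lfloor(1-\epsilon)T\rfloor\ge(1-2\epsilon)T$. We have $1-w_n\le H_{n,T}$. By Lemma B.1 and Markov's inequality,

$$S\ge(1-\epsilon)^2\sum_{t=1}^n\xi_t^{-2} \tag{6}$$

outside an event of probability $Ce^{-cT}$. For part 1, take $\Lambda=n^{-2}\sum_{t\le n}\xi_t^{-2}$ and use (5). We prove part 2 in three steps.

*Step 1: one multiplier given the cost-to-go.* Let $U_t=\sum_{s=t}^TX_s/X_t$. Then

$$U_0=v_T,\qquad U_{t-1}=1+\phi\xi_t^2U_t.$$

Moreover, $U_t$ has the law of $v_{T-t}$ and is independent of $\xi_1,\dots,\xi_t$.

Fix $1\le t\le n$. Let $\mu$ be the law of $(\xi_t,U_{t-1})$, and let $\nu$ be the product of its marginals. Let $\zeta$ be an independent standard normal and put $h=\log(\xi_t^2/\zeta^2)$. For a Borel set $E\subset\mathbb R^2$, write $E_\zeta=\{u:(\zeta,1+\phi\zeta^2u)\in E\}$. Then

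$$\mu(E)=\mathbb P(U_t\in E_\zeta),\qquad \nu(E)=\mathbb P(e^hU_t\in E_\zeta).$$

The ratio $\xi_t/\zeta$ is standard Cauchy, so $\mathbb P(|h|>T^{1/3})\le2e^{-T^{1/3}/2}$. Condition on $(\xi_t,\zeta)$ and apply Lemma B.2 with $k=T-t$. This gives $\nu(E)\le e^\epsilon\mu(E)+Ce^{-cT^{1/3}}$.

Since $\mu$ has a Lebesgue density, $f_t=d\mu/d\nu$ exists. Taking $E=\{f_t<e^{-\epsilon}\}$ yields

$$\int(e^{-\epsilon}-f_t)_+\,d\nu\le Ce^{-cT^{1/3}}. \tag{7}$$

*Step 2: generating the cost first.* Write $\mathcal N$ for the standard normal law. The tuples $(U_0,\xi_1,\dots,\xi_{t-1})$ and $(U_{t-1},\xi_1,\dots,\xi_{t-1})$ determine each other. Also, $(\xi_1,\dots,\xi_{t-1})$ is independent of $(\xi_t,U_{t-1})$. Given either tuple, $\xi_t$ therefore has law $f_t(x,U_{t-1})\,\mathcal N(dx)$.

We sample from these conditional laws with a splitting construction in the manner of Nummelin (1978). First draw $U_0$. Then, for $t=1,\dots,n$:

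- Draw $I_t\sim\text{Bernoulli}(e^{-\epsilon})$ and $\zeta_t\sim\mathcal N$, independently of each other and of all earlier draws.
- If $I_t=1$, set $\xi_t=\zeta_t$ with probability $\min\{1,e^\epsilon f_t(\zeta_t,U_{t-1})\}$.
- If $\xi_t$ has not been set, draw it from the law proportional to $(f_t(x,U_{t-1})-e^{-\epsilon})_+\,\mathcal N(dx)$.
- Put $U_t=(U_{t-1}-1)/(\phi\xi_t^2)$.

Finally, draw $\xi_{n+1},\dots,\xi_T$ from their conditional law given $U_n$.

Because $\min\{e^{-\epsilon},f_t\}+(f_t-e^{-\epsilon})_+=f_t$, the sequence $(\xi_t)$ has the correct law, and its cost is $U_0$. The pairs $(I_t,\zeta_t)$ are i.i.d. and independent of $U_0$. By (7), the probability that $I_t=1$ and $\xi_t\ne\zeta_t$ for some $t$ is at most $CTe^{-cT^{1/3}}$.

*Step 3: the Lévy variable.* Let $J=\sum_tI_t$ and $\Lambda=J^{-2}\sum_tI_t\zeta_t^{-2}$. If $J=0$, use a fresh Lévy variable instead. By (5), $\Lambda$ is Lévy, and it is independent of $v_T=U_0$. Hoeffding's inequality gives $\mathbb P(J<(1-2\epsilon)n)\le e^{-2\epsilon^2n}$. Outside the three exceptional events, (6) gives

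$$S\ge(1-\epsilon)^2J^2\Lambda\ge\kappa^2T^2\Lambda.$$

The factor $T$ in the failure probability is absorbed by changing $c$ and $C$. □

The next lemma is a form of the classical relation between Cauchy laws and Brownian hitting distributions (Spitzer, 1958), with room for the loss $\kappa<1$.

**Lemma B.4.** *Let $0<p<m-2$ and $\kappa^2=(p+1)/(m-1)$. Let $\Lambda$ be Lévy and independent of $\chi^2_{m-1}$. For $z,s\ge0$ with $z+s>0$,*

$$\mathbb E\big(z^2+\kappa^2s^2\Lambda\chi_{m-1}^2\big)^{-p/2}\le(z+s)^{-p}.$$

*Proof.* Write $x^{-p/2}=c_p\int_0^\infty t^{p-1}e^{-t^2x/2}\,dt$. By (4), the left side equals

$$c_p\int_0^\infty t^{p-1}e^{-t^2z^2/2}\,\mathbb Ee^{-ts\kappa\chi_{m-1}}\,dt.$$

Let $Y\sim\mathrm{Beta}\big(\frac{p+1}2,\frac{m-2-p}2\big)$ be independent of $\chi_{m-1}$. Then $\sqrt Y\chi_{m-1}$ has the law $\chi_{p+1}$, whose density is proportional to $x^pe^{-x^2/2}$. Also $\mathbb E\sqrt Y\le\sqrt{\mathbb EY}=\kappa$. Jensen's inequality in $Y$ bounds the last display by

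$$\mathcal I(z,s)=c_p\int_0^\infty t^{p-1}e^{-t^2z^2/2}\,\mathbb Ee^{-ts\chi_{p+1}}\,dt.$$

Insert the density, substitute $t=\tau/x$, and use (4) again:

$$\mathcal I(z,s)=c_p'\int_0^\infty\tau^{p-1}e^{-s\tau}\int_0^\infty e^{-x^2/2-\tau^2z^2/(2x^2)}\,dx\,d\tau=c_p''(z+s)^{-p}.$$

Since $\mathcal I(1,0)=1$, we have $c_p''=1$. □

**Theorem 3.3 (Restated).** *For $2\le r<R$ and $0<p<m-2$, we have $\mathbb P(N_r\le N)\le(r/R)^p+N\delta_T$. Here $\delta_T=Ce^{-cT^{1/3}}$ for cost-weighted methods and $\delta_T=Ce^{-cT}$ for log-mapped methods.*

*Proof.* Call iteration $l$ *active* if $\|y_i\|>r$ for all $i\le l$ and $b_0+\dots+b_l\le N$. The active iterations form an initial segment of length at most $N$, and $\phi\ge4$ at each of them.

At an active iteration, attach a Lévy variable $\Lambda_j$ to each rollout by Lemma B.3. Do so independently across rollouts and independently of the vectors $\Gamma_t$ in Lemma A.1. Use part 1 for log-mapped methods and part 2 otherwise. Both constructions are measurable in $\phi$.

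Let $\mathcal F_l$ contain the random seed and everything drawn before iteration $l$. In both cases, given $\mathcal F_l$ and the weights, the $\Lambda_j$ are independent Lévy variables. Let $\mathcal E_l$ be the event that $S_j\ge\kappa^2T^2\Lambda_j$ for every $j$. We claim that

$$\mathbb E\big[\|y_{l+1}\|^{-p}\mathbf 1_{\mathcal E_l}\mid\mathcal F_l\big]\le\|y_l\|^{-p}. \tag{8}$$

Put

$$\gamma_j=2\lambda_j/\phi,\qquad \Delta=\sum_j\gamma_jD_j,\qquad \Sigma=\sum_j\gamma_j^2S_j,\qquad s=T\sum_j|\gamma_j|.$$

Condition further on all the variables $\xi_t$ and $\Lambda_j$ of the batch, which fixes the weights. By Lemma A.1,

$$\frac{y_{l+1}}{\|y_l\|}\overset d=(1-\Delta)\hat y_l+\sqrt\Sigma\,P_\perp G+\frac{\sigma\sqrt\Sigma}{\|y_l\|}G',$$

where $G,G'$ are independent standard Gaussian vectors. The function $\|x\|^{-p}$ is superharmonic on $\mathbb R^m$, so averaging over $G'$ cannot increase it. The conditional mean of $(\|y_{l+1}\|/\|y_l\|)^{-p}$ is therefore at most

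$$\mathbb E_G\big((1-\Delta)^2+\Sigma\|P_\perp G\|^2\big)^{-p/2}.$$

We have $|1-\Delta|\ge(1-s)_+$, and on $\mathcal E_l$ we have $\Sigma\ge\kappa^2T^2\sum_j\gamma_j^2\Lambda_j$. Substitute these two bounds and drop the indicator of $\mathcal E_l$. Now average, conditioning only on $\mathcal F_l$ and the weights. By (5) and Lemma B.4, the result is

$$\mathbb E\big((1-s)_+^2+\kappa^2s^2\Lambda\chi_{m-1}^2\big)^{-p/2}\le\big((1-s)_++s\big)^{-p}\le1.$$

This proves (8).

Set $\Phi_0=R^{-p}$. Let $\Phi_{l+1}=\|y_{l+1}\|^{-p}\mathbf 1_{\mathcal E_0\cap\dots\cap\mathcal E_l}$ if $l$ is active, and $\Phi_{l+1}=\Phi_l$ otherwise. By (8), $\mathbb E\Phi_N\le R^{-p}$. If $N_r\le N$ and $\mathcal E_l$ holds at every active iteration, then $\Phi_N\ge r^{-p}$. By Markov's inequality, this has probability at most $(r/R)^p$. The probability that $\mathcal E_l$ fails at some active iteration is at most $\delta_T\,\mathbb E\sum_{l\text{ active}}b_l\le N\delta_T$. □

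*Proof of Corollary 3.6.* Each permitted move raises $\Phi_{l+1}$ by at most $R^{-p}$, so $\mathbb E\Phi_N\le(N+1)R^{-p}$. Take $\kappa^2=3/4$, for which $p=(3m-7)/4\ge m/6$. The success probability is then at most $(N+1)2^{-m/6}+CNe^{-cT^{1/3}}$. □

## C. Proofs of the Upper Bounds

**Theorem 3.4 (Restated).** *With $\eta=1/(8T)$ and either choice of $(a,b)$, gradient descent on $\Psi_a$ reaches distance $r$ within $CR^2T/(\beta\delta)$ iterations with probability at least $1-\delta$.*

*Proof.* *Step 1: a drift condition.* We have $\nabla\Psi_a=\sum_j\pi_j\nabla\log v^{(j)}$, where $\pi_j\propto(v^{(j)})^a$ and $\sum_j\pi_j=1$. In this proof, put $\Delta=\sum_j\pi_jD_j$ and $\Sigma=\sum_j\pi_j^2S_j$. Since $\phi\ge1/4$, we have $0\le2\eta\Delta/\phi\le1$. By Lemma A.1, given the variables $\xi_t$ of the batch, the next error $y'$ has second moment at most

$$(1-2\eta\Delta/\phi)\|y\|^2+16m\eta^2\Sigma.$$

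Let $f(y)=\min\{\|y\|^2,M\}$, and suppose that $r<\|y\|<\sqrt M$. Then $\|y\|^2/\phi\ge\beta$, and Jensen's inequality gives

$$\mathbb Ef(y')\le f(y)-2\beta\eta\,\mathbb E\Delta+M\,\mathbb E\min\{1,\eta^2\Sigma\}. \tag{9}$$

Define $W=v_T^a/\mathbb Ev_T^a$ and $d=\mathbb E[WD]$. We have $D\ge w_1=1-1/v_T$ and $v_T\ge1+\xi_1^2/4$. Two nondecreasing functions of $v_T$ are nonnegatively correlated, so

$$d\ge\mathbb E[1-1/v_T]\ge d_0:=\mathbb E\frac{\xi^2}{4+\xi^2}>0.$$

It suffices to prove that, whenever $r<\|y\|<\sqrt M$,

$$\mathbb E\Delta\ge\frac d4,\qquad \mathbb E\min\{1,\eta^2\Sigma\}\le\frac{\beta\eta d}{4M}. \tag{10}$$

Indeed, (9) then shows that $f$ decreases in expectation by at least $\beta d_0/(32T)$ per iteration, until the first exit time $\tau$ from this annulus. Optional stopping gives

$$\mathbb E\tau\le\frac{32R^2T}{\beta d_0},\qquad \mathbb P(\|y_\tau\|^2\ge M)\le\frac{R^2}M\le\frac\delta2.$$

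Markov's inequality for $\tau$ then proves the theorem.

*Step 2: the logarithm.* For $a=0$, we have $\mathbb E\Delta=d$ and $\mathbb E\Sigma=\mathbb ES/b$. Since $w_t^2\le w_t\le\sum_{s\ge t}X_s$,

$$\mathbb ES\le\sum_{t=1}^T\sum_{s=t}^T\phi^s\le T^2(M+1)^T.$$

Thus (10) holds for $b\ge e^{CLT}$.

*Step 3: the power weights are nearly balanced.* Let $a=T^{-1/3}/6$. We have $\mathbb E(\phi\xi^2)^a=(2\phi)^a\Gamma(\frac12+a)/\Gamma(\frac12)$. Also, $(\log\Gamma)''\le\pi^2/2<5$ on $[\frac12,\infty)$. Hence

$$\mathbb EX_t^{2a}\le e^{5a^2T}(\mathbb EX_t^a)^2\le e^{5a^2T}(\mathbb Ev_T^a)^2.$$

Using $v_T^{2a}\le\sum_tX_t^{2a}$, we obtain

$$K:=\mathbb EW^2\le(T+1)e^{5a^2T}\le e^{4T^{1/3}}.$$

Let $\mathcal G$ be the event that $b^{-1}\sum_jW_j\in[\frac12,\frac32]$ and $b^{-1}\sum_jW_jD_j\ge d/2$. By Chebyshev's inequality,

$$\mathbb P(\mathcal G^c)\le\frac{8KT^2}{d_0^2b}.$$

On $\mathcal G$ we have $\Delta\ge d/3$ and $\pi_j\le2W_j/b$. For $C$ large, $\mathbb P(\mathcal G^c)\le1/4$, which proves the first half of (10).

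*Step 4: the power weakens the poles.* Put $h=2\eta/b$ and $q=1/(1-2a)\le3/2$. Then

$$\mathbb E\min\{1,\eta^2\Sigma\}\le\mathbb P(\mathcal G^c)+b\sum_{t=1}^T\mathbb E\min\{1,(hWw_t/\xi_t)^2\}.$$

Fix all variables except $x=\xi_t$, and write $v_T=Y_0+Y_1x^2$ with $Y_0,Y_1>0$. The function $F(x)=hWw_t$ is proportional to $x^2(Y_0+Y_1x^2)^{a-1}$, so it is nondecreasing in $|x|$. For $|x|\le1$, the inequality $Y_0+Y_1x^2\ge x^2(Y_0+Y_1)$ gives $F(x)\le|x|^{2a}F(1)$. Since $2a=1-1/q$, Lemma A.2 applies. Together with $w_t^q\le w_t$, it bounds the sum over $t$ by $17h^q\,\mathbb E[W^qD]$.

Jensen's inequality under the probability measure with density $WD/d$ gives

$$\mathbb E[W^qD]\le d\,\big(\mathbb E[W^2D]/d\big)^{q-1}\le d\,(KT/d_0)^{q-1}.$$

Combining these bounds, and using $\eta d\ge d_0/(8T)$,

$$\frac{\mathbb E\min\{1,\eta^2\Sigma\}}{\eta d}\le\frac{64KT^3}{d_0^3b}+34\Big(\frac K{4d_0b}\Big)^{q-1}.$$

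If $b\ge\exp(CLT^{1/3})$ with $C$ large, both fractions on the right are at most $\exp(-CLT^{1/3}/2)$. Moreover, $q-1\ge T^{-1/3}/3$. The right side is therefore at most $35e^{-CL/6}\le\beta/(4M)$. This proves the second half of (10). □

**Theorem 3.7 (Restated).** *Normalized gradient descent with one rollout per iteration and $\eta=c_1r\sqrt{\beta/m}$ satisfies $\mathbb EN_r\le R^2/\eta^2$.*

*Proof.* The ratios

$$\frac{w_t}D=\frac{\sum_{s\ge t}X_s}{\sum_{s\ge1}sX_s}$$

sum to one. With the other variables fixed, the $t$-th ratio is nondecreasing in $|\xi_t|$. Lemma A.2 with $q=1$ gives

$$\mathbb P(\sqrt S\ge34D)\le\sum_t\mathbb E\min\Big\{1,\Big(\frac{w_t}{34D\xi_t}\Big)^2\Big\}\le\frac12. \tag{11}$$

Suppose that $\|y\|>r$. By Lemma A.1, given the $\xi_t$, the expected cosine between $\nabla v_T$ and $y$ is

$$\psi(z)=\mathbb E\frac{z+Z}{\sqrt{(z+Z)^2+Q}},\qquad z=\frac{D\|y\|}{\sqrt{\phi S}}\ge\frac{\sqrt\beta\,D}{\sqrt S}.$$

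Here $Z\sim N(0,\sigma^2/\phi)$ and $Q\sim\chi_{m-1}^2$ are independent. We have $\psi(0)=0$ and

$$\psi'(z)=\mathbb E\frac{Q}{((z+Z)^2+Q)^{3/2}}\ge0.$$

The event $\{|Z|\le1,\ m/4\le Q\le4m\}$ has probability bounded below by an absolute constant. Thus $\psi'\ge c/\sqrt m$ on $[0,1]$. By (11), the unconditional expected cosine is at least $\frac12\psi(\sqrt\beta/34)\ge c_1\sqrt{\beta/m}$, for an absolute constant $c_1>0$. Therefore

$$\mathbb E\|y'\|^2\le\|y\|^2-2\eta rc_1\sqrt{\beta/m}+\eta^2=\|y\|^2-\eta^2.$$

Optional stopping completes the proof. □

## D. A Globally Bounded and Lipschitz Version of the Example

Fix $R_1>R$. Let $g$ be smooth, concave and nondecreasing on $[0,\infty)$, with $g(s)=s$ for $s\le R_1$ and $g$ constant for $s\ge R_1+1$. Let the parameter $\theta$ apply the gain $\theta_*+g(\|y\|)\hat y$. Then (2) holds with $\phi=\sigma^2+g(\|y\|)^2$. This mode is bounded above and away from zero, has bounded first and second derivatives, and is strongly convex on $\|y\|\le R_1$. It thus satisfies Assumptions 3.1, 3.3 and 3.4 of Anonymous (2022), with constants independent of $T$.

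Evaluate $g$ and $g'$ at $\|y\|$. Concavity gives $g/\|y\|\ge g'\ge0$. By the chain rule, the conditional mean and covariance in Lemma A.1 become

$$\frac{2D}\phi\,gg'\,\hat y\qquad\text{and}\qquad\frac{4S}{\phi^2}\big(\sigma^2g'^2I+\vartheta P_\perp\big),\qquad \vartheta=\frac{\phi g^2}{\|y\|^2}-\sigma^2g'^2\ge(gg')^2.$$

In the proof of (8), take $\gamma_j=2\lambda_jgg'/(\phi\|y\|)$. After the isotropic term is removed, the transverse variance is at least $\Sigma$, which is all that the proof needs. We still have $\phi\ge4$ whenever $\|y\|>r\ge2$. Theorem 3.3 therefore holds unchanged.

The proof of Theorem 3.4 uses gradients only at $\|y\|<\sqrt M$, so it holds unchanged when $R_1\ge\sqrt M$. For such $R_1$, Corollary 3.5 holds as well. Finally, stop the proof of Theorem 3.7 when $\|y\|\ge R_1$. Normalization then reaches the target within $N$ rollouts with probability at least $1-R^2/R_1^2-R^2/(\eta^2N)$, which is again independent of $T$.
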